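# Selfish Rate Fallback in Wireless LANs: Tight Limits on Joint Rate Adaptation and Medium Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Vasilakos reported numerically that selfish rate adaptation is nearly efficient once Tit-For-Tat equalizes frame durations and contention windows. We determine how much efficiency can be guaranteed when back-off sees only acknowledgments and stays fixed while the population varies by a factor $N$. We use the saturated, decoupled, non-atomic model, and every user has an error-free base rate. With one data rate per user and convex error curves, the best guarantee over all monotone back-off rules is $(4I+o(1))/\ln N$, for an explicit constant $I\le\pi^2/6$. This decay disappears when a user may choose one rate per back-off stage. Under binary exponential back-off, every best response then keeps at least one third of the peak goodput per attempt. In large networks with enough back-off stages, the worst-case efficiency is exactly $\ln 2/(3(1+\beta))$, where $\beta$ is the ratio of slot time to frame time. We also find the exact optimum over all window schedules as $N\to\infty$, and show that it is at most $1/4$. These last two constants are worst cases over arbitrary rate sets.

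## I. Introduction

### A. General Context

In an IEEE 802.11 wireless LAN (WLAN), a missing acknowledgment lengthens the back-off, whether it was caused by a collision or by a channel error. A user can therefore gain channel access by lowering its data rate.

Chen and Vasilakos [1] study this interaction under a Tit-For-Tat (TFT) strategy that gives all users the same frame duration and initial contention window. For particular channels, they find numerically that the price of anarchy is close to 1 and that performance tolerates changes in the number of users. Two observations lead us to ask what can be guaranteed in general.

First, a back-off rule that serves an unknown number of users must react strongly to losses. The same reaction rewards needlessly low rates, even when all frames have equal duration.

Second, each user in [1] selects a single rate. A selfish user can instead select a *retry chain*, which assigns a rate to each back-off stage.

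### B. Related Work

Earlier results fall into two groups.

*Selfish medium access:* Users that shrink their windows can make the network collapse [2]. Remedies include punishment [2], [3] and TFT [4]. Our model comes from the fixed-point analyses [5], [6]. The renewal formula for the attempt probability is taken from [6], as is the fact that error-free users with back-off multiplier $\rho$ have limiting collision probability $1/\rho$.

*Selfish rate adaptation:* Tan and Guttag [7] show that 802.11 has inefficient rate equilibria, and that making channel time independent of a user's strategy removes them. Their analysis of the distributed coordination function (DCF) sets aside the effect of losses on access probability. Chaporkar, Proutiere and Radunović [8] study the price of anarchy with and without loss differentiation. Together with [1], theirs is the closest work to ours. Nguyen et al. [9] analyze a game in which the first packet of a burst can use a lower rate.

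Lowering the rate after failures goes back to automatic rate fallback [10], which is known to lose throughput under collisions [11]. Qiao, Choi and Shin [12] choose per-retry rates for one link by dynamic programming. Retry chains and their optimization are thus established ideas. We know of no earlier worst-case efficiency bound for their equilibria, or of a tight bound for the single-rate game over all back-off rules.

### C. Paper Overview and Contributions

Can a better back-off rule keep the game of [1] efficient as the population changes? Does the extra freedom of retry chains help or hurt the network? How much can be gained by redesigning the windows?

The table gives the best efficiency that can be guaranteed over a population range $N\to\infty$, with $\beta$ fixed.

| Strategy | Access mechanism | Channels | Best guarantee |
|---|---|---|---|
| Single rate | Any monotone rule | Convex | $(4I+o(1))/\ln N$ (Theorems 4, 5) |
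| Single rate | Any monotone rule | All | That of a fixed window, $O(\ln N/N)$ (Theorem 6) |
| Retry chain | Any window schedule | All | $\Psi_{\max}+o(1)$ (Theorem 3) |

The constant $\Psi_{\max}$ is explicit and lies between $\ln2/(3(1+\beta))$ and $1/4$. Binary exponential back-off with enough stages attains the former value in large networks (Theorem 2), and every TFT equilibrium inherits this guarantee (Corollary 1). Underlying these results is a factor-three bound that holds at every load and for any number of stages (Theorem 1).

All results are proved in the model of Sections II–IV. The impossibility results do not cover mechanisms that are retuned for each population, or that measure contention directly, such as Idle Sense [13].

## II. System Model

We consider a saturated WLAN with a population of mass $n$. Every frame lasts $T$, as TFT enforces in [1]. A frame sent at rate $R$ carries $RT$ bits and is refilled from the backlog at each attempt. An idle slot lasts $\beta T$, with $\beta\in(0,1]$ fixed. We retain this term, which [1] neglects, because otherwise arbitrarily large windows would cost nothing.

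*Medium access:* We adopt the decoupling and non-atomic assumptions of [1] in their Poisson form. The *load* $\lambda$ is the total attempt probability per virtual slot. An attempt avoids collision with probability $P=e^{-\lambda}$, independently of the past, and each user takes $P$ as given. We write $p=1-P$.

*Rate adaptation:* A *channel* consists of a compact set of rates $\mathcal R\subset[0,\infty)$, with $\max\mathcal R>0$, and a continuous non-increasing function $y:\mathcal R\to(0,1]$. The packet error rate is $1-y(R)$. The *base rate* $R_{\min}=\min\mathcal R$ satisfies $y(R_{\min})=1$. Rate zero stands for a frame without payload. The channel is *convex* if $\mathcal R$ is an interval and $1-y$ is convex.

Let $G^{\max}=\max_R Ry(R)$. The success probability and the normalized goodput of an attempt are
$$s(R)=Py(R),\qquad g(R)=Ry(R)/G^{\max}.$$
A *peak rate* is a rate with $g=1$.

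## III. Back-off Model with Retry Chains

A *window schedule* is a sequence $1\le b_0\le b_1\le\cdots$ that is constant from some stage $m\ge1$ on. Here $b_l$ is the mean number of virtual slots spent on an attempt that follows $l$ consecutive failures. A success resets $l$ to zero. The *$\rho$-exponential* schedule, for $\rho>1$ and $W\ge1$, is
$$b_l=\tfrac12\left(\rho^{\min(l,m)}W+1\right).$$
It satisfies $b_{l+1}\le\rho b_l$. DCF is the case $\rho=2$.

A *retry chain* is a list of rates $R_0,\dots,R_m$, with $R_l=R_m$ for $l>m$. Write $s_l=s(R_l)$ and $g_l=g(R_l)$. Between two successes, stage $l$ is reached with probability $\pi_l=\prod_{j<l}(1-s_j)$. Put
$$A=\sum_{l\ge0}\pi_l,\qquad B=\sum_{l\ge0}\pi_lb_l,\qquad F=\sum_{l\ge0}\pi_lg_l .$$
By the renewal-reward theorem, the attempt probability is $\tau=A/B$ and the mean normalized goodput per attempt is $\bar g=F/A$. We write $\theta=\tau\bar g=F/B$.

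For single-rate users we allow a larger class of mechanisms. A *monotone rule* is any continuous non-decreasing function $\gamma:[0,1]\to[0,1]$. A user at rate $R$ then has $\tau=\gamma(s(R))$ and $\bar g=g(R)$. Every window schedule induces such a rule, through
$$1/\gamma(s)=b_0+\sum_{l=1}^m(b_l-b_{l-1})(1-s)^l .$$

## IV. Game Formulation

### A. User Utility and System Efficiency

The mean duration of a virtual slot is $(p+\beta P)T$, so a user's throughput is
$$S=\frac{G^{\max}\,\tau\bar g}{e^\lambda-1+\beta}.$$
A best response therefore maximizes $\tau\bar g$ at the given $P$.

For a population divided into groups of masses $n_j$, the *efficiency* is
$$E=\sum_j\frac{n_jS_j}{G_j^{\max}}=\eta(\lambda)\sum_j\frac{n_j\tau_j}{\lambda}\,\bar g_j,\qquad \eta(\lambda)=\frac{\lambda}{e^\lambda-1+\beta}.\tag{1}$$
A collision-free scheduler using peak rates has $E=1$. Random access with optimally tuned windows and rates has $E=\max\eta$, which tends to 1 as $\beta\to0$.

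We will use three facts about $\eta$.

- Since $e^{\lambda/2}-e^{-\lambda/2}\ge\lambda$, we have $\eta(\lambda)\le e^{-\lambda/2}$.
- The integral $I=\int_0^\infty\eta(\lambda)\,d\lambda$ increases to $\pi^2/6$ as $\beta\downarrow0$.
- For $0<\epsilon\le\max\eta$, the set $\{\eta\ge\epsilon\}$ is an interval $[\lambda_-,\lambda_+]$, because $\lambda-\epsilon(e^\lambda-1+\beta)$ is concave. Its endpoints satisfy
$$\beta\epsilon\le\lambda_-\le\lambda_+\le2\ln(1/\epsilon).\tag{2}$$

### B. The Two Games

**Definition 1.** A population consists of finitely many classes, each with its own channel. Users choose chains under a common schedule in the *retry-chain game*, and single rates under a common rule in the *single-rate game*. An *equilibrium* divides the classes into finitely many groups, each playing a best response at $P=e^{-\lambda}$, where $\lambda=\sum_jn_j\tau_j$.

Equilibria exist. For each $\lambda\in[0,n]$, the loads obtained by dividing the classes among their best responses form a nonempty compact subinterval of $[0,n]$. This correspondence has a closed graph, so Kakutani's theorem gives a fixed point.

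**Definition 2.** A schedule or rule *guarantees $\epsilon$ over the range $N$* if, for some $n_0>0$, every equilibrium of every population of mass in $[n_0,Nn_0]$ has $E\ge\epsilon$. Let $\epsilon_C(N)$ be the supremum of such $\epsilon$ in the retry-chain game, with all channels allowed. Let $\epsilon_S(N)$ be the supremum in the single-rate game, with only convex channels allowed.

## V. Equilibrium Analysis of the Retry-chain Game

### A. Best Responses

Every equilibrium of this game has positive load, so we take $P\in(0,1)$. Let $B^0(P)=\sum_lp^lb_l$, the value of $B$ for an error-free user.

**Lemma 1.** Every best response satisfies
$$\frac{p}{B^0}\le\theta\le\tau\le\frac1{PB^0}.$$

*Proof.* The sequences $\pi_l/p^l$ and $b_l$ are non-decreasing. Chebyshev's sum inequality with weights $Pp^l$ gives $B\ge A\cdot PB^0$, which is the last inequality. The middle one holds because $\bar g\le1$.

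For the first, consider the chain with a peak rate at stage 0 and the base rate afterwards. It has $F\ge1$ and $\pi_l\le p^{l-1}$, so $B\le B^0/p$. ∎

For any chain, with its own value of $\theta$, define the *cost of stage $l$* by
$$c_l=\frac1{\pi_l}\sum_{j\ge l}\pi_j(\theta b_j-g_j)=\frac1{\pi_l}\sum_{j<l}\pi_j(g_j-\theta b_j).\tag{3}$$
The two expressions agree because $F=\theta B$. We have $c_0=0$, and $c_l=c_m$ for $l\ge m$. With $h_l=g_l+s_lc_{l+1}$, equation (3) gives
$$c_{l+1}=c_l+h_l-\theta b_l.\tag{4}$$

The next lemma adapts the usual policy-improvement argument [14].

**Lemma 2.** A chain is a best response if and only if each $R_l$ maximizes $g(R)+s(R)c_{l+1}$. At a best response, $c_l$ is non-decreasing. If also $b_0<\dots<b_m$, then $R_0\ge R_1\ge\dots\ge R_{m-1}$.

*Proof.* Mark another chain with primes. By (4),
$$g'_l-\theta b_l=\left[g'_l+s'_lc_{l+1}-h_l\right]-\left[c_l-(1-s'_l)c_{l+1}\right].$$
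Multiply by $\pi'_l$ and sum. The second bracket telescopes to $c_0=0$, so
$$F'-\theta B'=\sum_l\pi'_l\left[g'_l+s'_lc_{l+1}-h_l\right].$$
If every $R_l$ is a maximizer, this is non-positive for every alternative chain. Otherwise, replacing one of $R_0,\dots,R_m$ by a maximizer makes it positive. This proves the equivalence.

At a best response, $c_l=\theta b_l+\psi(c_{l+1})$, where $\psi(c)=\min_R[(1-s(R))c-g(R)]$ is non-decreasing. Backward induction from $c_m=c_{m+1}$ gives
$$c_{l+1}-c_l\ge\theta(b_{l+1}-b_l)\ge0.$$

Finally, let $R$ and $R'$ be maximizers for costs $c<c'$. Adding their optimality inequalities gives $s(R')\ge s(R)$. If this is strict, then $R'<R$. If it is an equality, then $g(R')=g(R)$ and hence $R'=R$. Apply this to $c_1<\dots<c_m$. ∎

Rate fallback is thus the form that selfish behavior takes, even on a static and perfectly known channel.

**Lemma 3.** At a best response, the following hold for every $l$:

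- (a) $h_l\ge\max(1,Pc_{l+1})$;
- (b) $g_l+s_l/P\ge1$;
- (c) $\pi_lh_l\le\rho PF$, provided that $b_{j+1}\le\rho b_j$ for all $j$.

*Proof.* For (a), compare $R_l$ with a peak rate and with the base rate, using $c_{l+1}\ge0$. Then
$$g_l=h_l-s_lc_{l+1}\ge h_l(1-s_l/P)\ge1-s_l/P,$$
which is (b).

For (c), note that the rate $R_j$ is available at stage $j+1$. By Lemma 2 and (4),
$$h_{j+1}\ge g_j+s_jc_{j+2}=h_j+s_j(h_{j+1}-\theta b_{j+1}).$$
Multiplying by $\pi_j$ and rearranging gives
$$\pi_jh_j-\pi_{j+1}h_{j+1}\le\theta\pi_js_jb_{j+1}\le\rho P\theta\,\pi_jb_j.$$
Sum over $j\ge l$. Since $h_j$ is bounded and $\pi_j\to0$, we obtain $\pi_lh_l\le\rho P\theta B=\rho PF$. ∎

**Theorem 1.** If $b_{l+1}\le\rho b_l$ for all $l$, then every best response has $\bar g\ge1/(1+\rho)$. In particular, under DCF with any $W$ and $m$, every equilibrium of the retry-chain game has $E\ge\eta(\lambda)/3$.

*Proof.* Multiply Lemma 3(b) by $\pi_l$ and sum. Since $\sum_l\pi_ls_l=1$, this gives $A\le F+1/P$. Parts (a) and (c) at $l=0$ give $1\le\rho PF$. Hence $A\le(1+\rho)F$, and (1) gives the bound on $E$. ∎

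**Example 1.** A single-rate user has no such bound. Give it a base rate with goodput $g\in(b_0/b_m,1)$ and one peak rate with delivery probability $y$. As $P\to1$ and $y\to0$, the payoffs of the two rates tend to $g/b_0$ and $1/b_m$, so it picks the base rate. Under DCF its goodput can therefore be arbitrarily close to $b_0/b_m\le2^{1-m}$.

### B. A Worst-case Channel

For $P\in(0,1)$ and $k=\lfloor1/P\rfloor$, define
$$K(P)=\frac{kP}{1-P}+\frac1{kP},\qquad \Psi(P)=\frac{\eta(-\ln P)}{K(P)}.$$
The function $K$ is continuous, because at $P=1/k$ both one-sided limits equal $1+1/p$. Also $K\ge2/\sqrt p$ and $\eta(-\ln P)\le\sqrt P$, so
$$\Psi(P)\le\tfrac12\sqrt{P(1-P)}\le\tfrac14.\tag{5}$$
Thus $\Psi$ tends to zero at both ends of $(0,1)$ and attains a maximum $\Psi_{\max}$. Since $K(1/2)=3$, we have $\Psi(1/2)=\ln2/(3(1+\beta))$.

**Lemma 4.** For every $P_*\in(0,1)$ and $\delta>0$, there is a three-rate channel with the following property. Consider any sequence of schedules and values $P\to P_*$ along which
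$$b_l/B^0(P)\to0\quad\text{for every fixed }l.\tag{6}$$
Far enough along the sequence, some best response has $\bar g\le1/K(P_*)+\delta$.

*Proof.* Put $p_*=1-P_*$, $k=\lfloor1/P_*\rfloor$ and $u_*=1-p_*/(kP_*)$. Since $p_*<kP_*\le1$, we have $0<u_*\le P_*$. We choose $u\in(0,u_*)$ close to $u_*$, then a small $\xi\in(0,u)$, and then a small $\zeta\in(0,u)$.

Specify the three rates by their pairs $(s,g)$ at $P_*$:
$$\text{top }(\zeta,1),\qquad\text{middle }(u,\,1-ku+\xi),\qquad\text{base }(P_*,0).$$
The middle goodput lies in $(0,1)$. Setting $y=s/P_*$ and $R=g/y$ therefore defines a channel.

Consider the chain that uses the top rate at stages $l<k-1$, the middle rate at stage $k-1$, and the base rate afterwards. It is eventually admissible, because $b_m/B^0\ge P$ and (6) force $m\to\infty$. It has $F\le k$ and $B\ge B^0$, so $\theta b_l\to0$ for fixed $l$.

Take the limit along the sequence and then let $\zeta\to0$. With $\xi'=\xi/(1-u)$, the second expression in (3) gives
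$$c_l\to l\quad(l<k),\qquad c_k\to k+\xi',\qquad c_{k+1}\to(k+\xi')/p_* .$$
In this limit, the scores $g+sc$ of the top, middle and base rates are $1$, $1+\xi+u(c-k)$ and $P_*c$. There are three cases.

- For $c\le k-1$, the top rate is strictly best, since $\xi<u$ and $(k-1)P_*<1$.
- For $c=k+\xi'$, the middle rate scores $1+\xi'$ and the base rate at most $1+P_*\xi'$. The middle rate is strictly best.
- For $c=(k+\xi')/p_*$, the middle rate beats the top rate. At $\xi=0$, the base score exceeds the middle score by $(1-u)kP_*/p_*-1>0$. The base rate is therefore strictly best for small $\xi$.

These finitely many strict inequalities persist for small $\zeta$, far enough along the sequence. They verify the condition of Lemma 2 at stages $0,\dots,k$.

For $l\ge k$, the cost $c_l=\theta\sum_{j\ge0}p^jb_{l+j}$ is non-decreasing in $l$. The base rate has the largest $s$, so it remains best at all later stages. The chain is thus a best response.

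In the same limit, $F\to k(1-u)+\xi$ and $A\to k+(1-u)/P_*$. As $u\to u_*$ and $\xi\to0$, these tend to $p_*/P_*$ and $k+p_*/(kP_*^2)$. Hence $A/F$ can be made arbitrarily close to $K(P_*)$. ∎

This channel is not convex, and its top rate fails most of the time. The guarantees below hold for convex channels as a special case, but we do not claim that they are tight on that subclass.

### C. Equilibrium Efficiency Analysis

**Theorem 2.** Fix $\rho>1$. Consider any sequence of equilibria of the retry-chain game, with arbitrary channels and $\rho$-exponential schedules, such that
$$n/W\to\infty\qquad\text{and}\qquad m/\ln(n/W)\to\infty.$$
Then $\liminf E\ge\Psi(1-1/\rho)$. Conversely, for every fixed $W$ and $\delta>0$, some such sequence with identical users has $\limsup E\le\Psi(1-1/\rho)+\delta$.

*Proof.* Put $p_*=1/\rho$, $P_*=1-p_*$ and $k=\lfloor1/P_*\rfloor$.

We first show that $P\to P_*$. Lemma 1 gives $np/B^0\le\lambda\le n/(PB^0)$. Fix $\alpha\in(0,1)$.

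- *Case 1: $\rho p\le1-\alpha$ along a subsequence.* Then $B^0\le W/\alpha$, so $\lambda/p\ge\alpha n/W\to\infty$. This contradicts $\lambda/p\le1/P\le1/P_*$.
- *Case 2: $\rho p\ge1+\alpha$ along a subsequence.* Then $PB^0\ge p^mb_m\ge\frac W2(1+\alpha)^m$, so $\lambda\to0$. This contradicts $p>1/\rho$.

Hence $\rho p\to1$. Since $B^0\ge\frac W2\sum_{j\le m}(\rho p)^j$ and $b_l\le\rho^lW$, condition (6) holds.

We next bound $\bar g$. In each equilibrium, take the group with the smallest $\bar g$. Lemma 1 and (6) give $\theta b_l\to0$ for fixed $l$. By (4) and Lemma 3(a),
$$c_k\ge k-o(1),\qquad pc_{l+1}\ge c_l-o(1).$$
For each fixed $j\ge1$, it follows that
$$c_{k+j}\ge kp_*^{-j}-o(1),\qquad h_{k+j-1}\ge kP_*p_*^{-j}-o(1).$$

Fix a large $J$ and put $L=k+J-1$. Lemma 3(c) says that $\pi_l/F\le\rho P/h_l$. Using $h_l\ge1$ for $l<k$, we obtain
$$\frac1F\sum_{l<L}\pi_l\le\frac{P_*}{p_*}\Big(k+\sum_{j\ge1}\frac{p_*^j}{kP_*}\Big)+o(1)=K(P_*)+o(1).$$

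For $l\ge L$, we have $1+s_lc_{l+1}\ge h_l\ge Pc_{l+1}$. The costs are non-decreasing, so eventually $s_l\ge P-1/c_{L+1}\ge P/2$ for all such $l$. Therefore
$$\frac1F\sum_{l\ge L}\pi_l\le\frac{2\pi_L}{PF}\le\frac{2\rho}{h_L}\le\frac{2\rho\,p_*^J}{kP_*}+o(1).$$
Letting $J\to\infty$ gives $\limsup A/F\le K(P_*)$. The first claim follows from (1).

For the converse, hold $P=P_*$ and let $m\to\infty$. Then $B^0=\Theta(mW)$, so (6) holds. Let all users play the best response from Lemma 4, and set $n=\lambda/\tau$ with $\lambda=-\ln P_*$. This is an equilibrium with $E\le\Psi(P_*)+\delta$. Lemma 1 gives $n/W=\Theta(m)$, so both growth conditions hold. ∎

At $\rho=2$, the converse also shows that the constant $1/3$ in Theorem 1 cannot be replaced by a larger one independent of $m$.

We now optimize over all window schedules.

**Theorem 3.** $\displaystyle\lim_{N\to\infty}\epsilon_C(N)=\Psi_{\max}\le\tfrac14$. The limit is achieved by exponential schedules.

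*Proof.* Choose $\rho$ such that $1-1/\rho$ maximizes $\Psi$, and take $W=1$, $m=\lceil N\rceil$ and $n_0=N$. Theorem 2 applies to every sequence of equilibria with masses in $[N,N^2]$. Hence $\liminf\epsilon_C(N)\ge\Psi_{\max}$.

Now suppose that a fixed $\epsilon>0$ is guaranteed over arbitrarily large ranges $N$, by schedules that may depend on $N$. Consider users with a single, error-free rate. Their equilibria satisfy
$$n=\lambda PB^0(P),\qquad E=\eta(\lambda).$$
Let $\lambda_0$ and $\lambda$ be their equilibrium loads at masses $n_0$ and $\sqrt N\,n_0$, and put $P_0=e^{-\lambda_0}$ and $P=e^{-\lambda}$. Both loads lie in $[\lambda_-,\lambda_+]$. For some $C>0$ independent of $N$, we therefore have
$$B^0(P)\ge C\sqrt N\,B^0(P_0)\ge C\sqrt N\,(1-e^{-\lambda_-})^l\,b_l .$$
Thus (6) holds. Pass to a subsequence on which $P\to P_*\in(0,1)$.

Give all users the channel of Lemma 4, and let them play its best response at this $P$. This is an equilibrium for the mass $n=\lambda/\tau$. By Lemma 1,
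$$\sqrt N\,n_0\le n\le\frac{\sqrt N\,n_0}{pP},$$
so $n\in[n_0,Nn_0]$ for large $N$. The guarantee applies, and in the limit it gives $\epsilon\le\Psi(P_*)+\delta$. Since $\delta$ is arbitrary, $\epsilon\le\Psi_{\max}$. The bound $1/4$ is (5). ∎

### D. Efficiency under Tit-For-Tat

Consider DCF with a smallest allowed window $W_{\min}\ge1$. For each integer $W\ge W_{\min}$, fix any equilibrium of the retry-chain game. Following the characterization in [1, Theorem 6], call $W$ a *TFT equilibrium* if no user has a higher throughput at a smaller common window.

**Corollary 1.** Fix the integer $W_{\min}$, and let $n\to\infty$ and $m/\ln n\to\infty$. Every sequence of TFT equilibria satisfies
$$\liminf E\ge\frac{\ln2}{3(1+\beta)}.$$
Over arbitrary channels, this constant cannot be increased.

*Proof.* At a TFT equilibrium, each user has at least its throughput at $W_{\min}$. Moreover, $W_{\min}$ is itself a TFT equilibrium. Apply both parts of Theorem 2 with $W=W_{\min}$. ∎

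This guarantee needs neither equilibrium refinement nor a search for the window.

## VI. Equilibrium Analysis of the Single-rate Game

### A. A Limit for Every Monotone Rule

The *linear channel* has $y(R)=1-R$ on $[0,1/2]$, so that $g=4y(1-y)$. The next bound holds even if the designer knows this channel and can select the equilibrium.

**Theorem 4.** Let all users have the linear channel, and fix a monotone rule. Suppose that for each $n\in[n_0,Nn_0]$, some equilibrium has $E\ge\epsilon>0$. With $w(\lambda)=\sqrt{1-\epsilon/\eta(\lambda)}$, we have
$$N\le\frac{\lambda_+}{\lambda_-}\exp\int_{\lambda_-}^{\lambda_+}\frac{2w(\lambda)}{1-w(\lambda)}\,d\lambda\ \le\ \frac{2\ln(1/\epsilon)}{\beta\epsilon}\,e^{4I/\epsilon}.\tag{7}$$

*Proof.* The best-response payoff
$$V(P)=\max_{1/2\le y\le1}4y(1-y)\gamma(Py)$$
is non-decreasing in $P$. Allowing $y<1/2$ does not change the maximum, because $\gamma$ is non-decreasing. Hence
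$$P^2V(P)=4\max_{0\le s\le1}(P-s)\,s\gamma(s).\tag{8}$$
The right side is Lipschitz in $P$, so $\ln V$ is locally Lipschitz where $P>0$ and $V>0$. Every equilibrium satisfies
$$E=\frac{nV(P)}{e^\lambda-1+\beta}.\tag{9}$$

We first order the equilibria. Let $P<P'$ with $V(P)>0$, and let $s$ and $s'$ be corresponding maximizers in (8). Adding their optimality inequalities gives $s'\gamma(s')\ge s\gamma(s)>0$. Thus $s'\ge s$ and $\gamma(s')\ge\gamma(s)$.

Since $\lambda/n$ is the mean attempt probability, it follows that among equilibria of positive efficiency, a strictly larger load requires a strictly larger mass. By (9), all such equilibria with a given mass have the same load and the same efficiency.

Let $\lambda_0\le\lambda_1$ be these loads at masses $n_0$ and $Nn_0$. Both lie in $[\lambda_-,\lambda_+]$. For $\lambda\in(\lambda_0,\lambda_1)$, any best response $s=Py$ gives an equilibrium of positive efficiency at mass $\lambda/\gamma(s)$. This mass lies between $n_0$ and $Nn_0$. Consequently
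$$\eta(\lambda)\left[1-(2y-1)^2\right]\ge\epsilon,\qquad\text{that is,}\qquad 2y-1\le w(\lambda).$$

At a point of differentiability, (8) gives $(P^2V)'=4s\gamma(s)=P^2V/(P-s)$. For almost every such $\lambda$, therefore,
$$-\frac{d}{d\lambda}\ln V(e^{-\lambda})=\frac1{1-y}-2\le\frac{2w}{1-w}.$$
Integrating bounds $V(e^{-\lambda_0})/V(e^{-\lambda_1})$ by the exponential of the integral in (7). By (9),
$$Nn_0V(e^{-\lambda_1})\le\lambda_1\le\lambda_+,\qquad n_0V(e^{-\lambda_0})\ge\epsilon(e^{\lambda_-}-1+\beta)=\lambda_-.$$
These estimates give the first inequality in (7). The second follows from (2) and
$$\frac{2w}{1-w}=\frac{2w(1+w)}{1-w^2}\le\frac{4\eta}{\epsilon}.\qquad∎$$

The bound also applies to a guarantee made only for strictly convex error curves, as assumed in [1]. Take $y(R)=1-R-\delta R^2$ and let $\delta\to0$. At each mass there are equilibria with at most two groups. By compactness, a subsequence converges to an equilibrium of the linear channel with $E\ge\epsilon$.

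### B. A Matching Rule for Convex Channels

**Theorem 5.** $\epsilon_S(N)=(4I+o(1))/\ln N$ as $N\to\infty$.

*Proof.* The upper bound follows from (7). For the lower bound, put $\Phi(x)=\int_0^x\eta$ and fix $0<2a<z$. For large $M$, take
$$\gamma(s)=e^{-M\Phi(-\ln s)},\qquad n_0=a\,e^{M\Phi(2a)},\qquad n_1=z\,e^{M\Phi(z)},$$
with $\gamma(0)=e^{-MI}$. Consider any equilibrium with convex channels and mass in $[n_0,n_1]$.

We first locate its load. If $\lambda>z$, then $\lambda\le n_1\gamma(e^{-z})=z$, a contradiction. So $\lambda\le z$.

Let $R$ be a best response. Its payoff is positive, so $R>0$. Write $y(R)=e^{-v}$. The rate $(R+R_{\min})/2$ is at least $R/2$, and by convexity its delivery probability is at least $(1+e^{-v})/2\ge e^{-v/2}$. Optimality of $R$ gives
$$v/2+M\left[\Phi(\lambda+v)-\Phi(\lambda+v/2)\right]\le\ln2.$$
Thus $v\le2\ln2$. Since $\eta$ is continuous and positive on $(0,\infty)$, it follows that $v\to0$ as $M\to\infty$, uniformly over channels and $\lambda\in[0,z]$.

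Once $v\le a$ for all users, the inequality $\lambda<a$ would imply $\lambda\ge n_0e^{-M\Phi(2a)}=a$. Hence $\lambda\in[a,z]$.

We now bound $g(R)$. No lower rate has a larger goodput, since it would also have a larger payoff. If $R$ is the largest rate, then $g(R)=1$.

Otherwise, put $\kappa=1+M\eta(\lambda+v)$. The right derivative of the log-payoff is non-positive, which reads $1/R+\kappa y'_+(R)/y(R)\le0$. For $t\ge1$ with $tR\in\mathcal R$, concavity of $y$ then gives
$$\frac{g(tR)}{g(R)}\le t\Big(1-\frac{t-1}\kappa\Big)\le\frac{(\kappa+1)^2}{4\kappa}\le\frac{\kappa+3}4 .$$

In both cases, $g(R)\ge4/(4+M\eta(\lambda+v))$. By (1), $E\ge(4-o(1))/M$ uniformly over these equilibria.

Choose $M=\ln N/(\Phi(z)-\Phi(2a))$, so that $n_1/n_0\ge N$. Then
$$\liminf_{N\to\infty}\epsilon_S(N)\ln N\ge4\left(\Phi(z)-\Phi(2a)\right).$$
Let $a\to0$ and $z\to\infty$. ∎

This rule is specified by its response function. We do not claim that a window schedule induces it.

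### C. Arbitrary Channels

On the full class of channels used in Section V, adapting to losses gives no worst-case benefit in the single-rate game.

**Theorem 6.** Let $0<\epsilon\le\max\eta$. In the single-rate game with all channels allowed, some monotone rule guarantees $\epsilon$ over the range $N$ if and only if $N\le\lambda_+/\lambda_-$. A constant rule attains this range. In particular, the best guarantee is $O(\ln N/N)$.

*Proof.* Take $n_0\ge\lambda_-$ and $\gamma\equiv\lambda_-/n_0$. All users choose peak rates, and the load stays in $[\lambda_-,\lambda_+]$ over the stated range.

Conversely, suppose that a rule gives the guarantee. Error-free users of mass $Nn_0$ have an equilibrium load $\lambda_1\le\lambda_+$, with $\gamma(e^{-\lambda_1})=\lambda_1/(Nn_0)$.

Now take a population of mass $n_0$ with base rate zero and one positive rate of delivery probability $e^{-\lambda_1}$. Every user has $\tau\bar g\le\gamma(e^{-\lambda_1})$. Its equilibrium load $\lambda$ must be at least $\lambda_-$, so
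$$\lambda_-\le\epsilon(e^\lambda-1+\beta)\le n_0\gamma(e^{-\lambda_1})\le\lambda_+/N.$$
The last claim follows from (2). ∎

## VII. Numerical Illustration

The following values are evaluations of the formulas above. No proof relies on them.

*Retry chains:* As $\beta\to0$, Theorem 2 gives these worst-case efficiencies.

| Multiplier $\rho$ | 1.5 | 2 | 2.4 | 3 | 4 |
|---|---|---|---|---|---|
| $\Psi(1-1/\rho)$ | 0.220 | 0.231 | 0.242 | 0.232 | 0.199 |

By (5), doubling the window achieves more than 92% of the best guarantee of any schedule in this limit.

*Single rates:* The logarithmic decay is slow, so the separation between the two games on convex channels is asymptotic. Near the optimum, however, (7) is restrictive even for small ranges.

For $\beta=0.03$, we have $\max\eta\approx0.797$. Staying within a factor 1.02 of this value requires $E\ge0.78$. For $\epsilon=0.78$, we have $0.14<\lambda_-<\lambda_+<0.36$ and $2w/(1-w)<0.376$. Thus no monotone rule maintains this efficiency on the linear channel while the population varies by a factor of 2.8.

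## VIII. Conclusion

We have determined, in the non-atomic model, how much efficiency a fixed acknowledgment-based back-off mechanism can guarantee under selfish rate adaptation with equal frame durations. With the single-rate strategies of [1], the guarantee of every monotone rule vanishes as the population range grows. With retry chains, a user can protect its late back-off stages without lowering the rate of its early attempts, and exponential back-off with enough stages keeps a constant efficiency. Over arbitrary channels, the best such constant is $\Psi_{\max}\le1/4$.

Two questions remain open: the exact retry-chain constant for convex channels, and the efficiency of the refined TFT equilibrium with retry chains when the number of stages is fixed.
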